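# How much can be gained by enlarging the class of convex underestimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex envelope of a polynomial can be bounded from below through affine underestimators whose validity has a sum-of-squares certificate of order $r$. Locatelli proposed to enlarge the class of underestimators, and proved that sos-convex polynomials leave this bound unchanged. In this paper we analyze the largest possible enlargement, where all functions convex over the region are allowed. Consider quadratic functions over $n$-dimensional polytopes described by linear inequalities, with $n$ large and $n^{-\kappa}\le\varepsilon\le\varepsilon_0$, where $\kappa,\varepsilon_0>0$ are absolute constants. We show that the worst-case order needed to bound the minimum with relative error $\varepsilon$ is $\Omega(n/\sqrt\varepsilon)$ with affine or sos-convex underestimators, and $\Theta(\log n/\sqrt\varepsilon)$ with all convex ones. Thus, an enlargement can reduce the dependence on the dimension exponentially, and no enlargement can remove the remaining logarithm. The upper bound extends to polynomials of fixed degree over convex bodies. The lower bound is attained by bilinear functions over polytopes with $O(n)$ facets, built from a communication protocol.

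**Keywords** Convex underestimators · Convex envelopes · Sums of squares · Degree lower bounds · Bilinear programming

## 1 Introduction

Lower bounds in global optimization are commonly obtained by minimizing a convex underestimator of the objective function. The α-BB approach [1] builds one by a quadratic perturbation. For polynomials, underestimators can be computed by semidefinite programming, either pointwise [2] or over a whole box [3]. The tightest convex underestimator of $f$ over $X$ is the convex envelope $Conv_{f,X}$, which has the same minimum value as $f$.

The envelope is the supremum of the affine underestimators, and also of the convex ones. Locatelli [4] observed that any intermediate class can be used, and asked whether a larger class gives a sharper value once the underestimation constraint is relaxed.

To state the question, let $X=\{\mathbf x\in\mathbb R^n: g_i(\mathbf x)\ge0,\ i\in I\}$ be a convex body (a compact convex set with nonempty interior) described by finitely many polynomials. Let

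$$\mathcal Q_r(X)=\Big\{u_0+\sum_{i\in I}u_ig_i:\ u_0,u_i\text{ sums of squares},\ \deg u_0\le 2r,\ \deg(u_ig_i)\le2r\Big\}.$$

Polytopes will always be described by linear inequalities. For a polynomial $f$ of degree at most $2r$, the underestimator of Laraki and Lasserre [2] is

$$f^r(\mathbf x)=\sup\{c(\mathbf x):\ c\text{ affine},\ f-c\in\mathcal Q_r(X)\}.\tag{1}$$

By [4, Proposition 3.1], the value of (1) does not change if $c$ ranges over sos-convex polynomials. The largest class allowed by the scheme of [4] gives

$$H^r(\mathbf x)=\sup\{c(\mathbf x):\ c\text{ convex over }X,\ f-c\in\mathcal Q_r(X)\}.\tag{2}$$

The constraint forces $c$ to be a polynomial of degree at most $2r$, but no certificate of its convexity is required. Every enlargement yields a value between $f^r$ and $H^r$, and $H^r\le Conv_{f,X}$. Hence, any limitation of $H^r$ applies to all enlargements, tractable or not.

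For nonconstant $f$, with extreme values $f_{\min}$ and $f_{\max}$ over $X$, we measure an underestimator $U$ by the relative error of the bound it returns:

$$err(U)=\frac{f_{\min}-\inf_XU}{f_{\max}-f_{\min}}.$$

Let $R_{\rm cvx}(n,\varepsilon)$ be the least $r$ such that $err(H^r)\le\varepsilon$ for all nonconstant quadratic functions over all $n$-dimensional polytopes. Let $R_{\rm aff}(n,\varepsilon)$ be the same quantity for $f^r$ (equal to $+\infty$ if there is no such $r$). Our main result is the following.

**Theorem 1.1** *There are absolute constants $C,\kappa,\varepsilon_0,n_0>0$ such that, for $n\ge n_0$ and $n^{-\kappa}\le\varepsilon\le\varepsilon_0$,*

$$\frac{\log n}{C\sqrt\varepsilon}\le R_{\rm cvx}(n,\varepsilon)\le\frac{C\log n}{\sqrt\varepsilon},\qquad\qquad R_{\rm aff}(n,\varepsilon)\ge\frac{n}{C\sqrt\varepsilon}.$$

The closest earlier results are qualitative. The dual counterpart of [4, Proposition 3.1] is Lasserre's Jensen inequality for sos-convex polynomials [5]. It was extended in [6], for sos-concave constraints, to polynomials whose convexity over $X$ has a low-degree certificate. On the other hand, there are convex forms which are not sums of squares [7], and the moment-SOS hierarchy does not converge finitely for them over the ball [8]. So $H^r$ and $f^r$ may differ.

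Sharp convergence rates for the ordinary hierarchy were recently announced in [9] and derived in [10]. They concern fixed constraints as $r\to\infty$. The need for order $\Omega(n)$ at constant accuracy essentially goes back to Grigoriev [11] and Schoenebeck [12]. Their bounds do not extend to (2), as the upper bound in Theorem 1.1 shows. To our knowledge, no degree bounds for (2) with a sharp dependence on the dimension were known.

The proofs borrow several ideas. The upper bound combines a quadratic perturbation, as in [1], with a use of Chebyshev polynomials familiar from [10, 13]. The lower bound represents pseudo-expectations by bounded signed densities, as in [14]. It uses martingales to control convex functions, as in the study of delta-convex quadratic forms [15]. It also uses the first-difference protocol of [16, 17] and the sequence form of a game [18]. The link between protocols and small polytopes originates in [19].

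We proceed as follows:

- in Sect. 2 we prove the upper bound, and give two cases where it does not depend on $n$;
- in Sect. 3 we construct concave quadratic problems which are hard for affine underestimators;
- in Sect. 4 we transform them into bilinear problems which are hard for all convex underestimators.

## 2 Polynomials over convex bodies

In this section we show that every affine underestimator is dominated, up to a small error, by a convex one with a certificate of low order. The certificate does not involve the constraints $g_i$.

### 2.1 Convex underestimators of logarithmic degree

**Assumption 2.1** The convex body $X$ contains an ellipsoid, and is contained in the dilation of that ellipsoid about its center by a factor $R\ge1$.

By John's theorem [20], this always holds with $R=n$. We will use the Markov inequality of [21]: if a convex body $X$ contains a ball of radius $\rho$, and $P$ has degree at most $D$, then for every unit vector $\mathbf u$

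$$\max_X|\partial_{\mathbf u}P|\le\frac{2D^2}{\rho}\max_X|P|.\tag{3}$$

We denote by $T_k$ the Chebyshev polynomial of degree $k$.

**Lemma 2.1** *For $0<\delta\le1/3$ and $k\ge1$, let*

$$\psi(t)=T_k\Big(1+\frac{2(\delta-t)}{1+\delta}\Big)^2,\qquad\tau=\frac{\delta}{\sinh^2(k\sqrt\delta)}.$$

*Then $0\le\psi\le1$ over $[\delta,1+2\delta]$, and $t+\tau\psi(t)$ is a sum of two squares of polynomials of degree at most $k$.*

*Proof* Over $[\delta,1+2\delta]$ the argument of $T_k$ lies in $[-1,1]$, which gives the first claim. For the second, it is enough to show that the univariate polynomial $t+\tau\psi(t)$ is nonnegative. This is clear for $t\ge0$.

Since $1+2\delta/(1+\delta)\ge1+\delta\ge\cosh\sqrt\delta$, we have $\psi(0)\ge\cosh^2(k\sqrt\delta)$, while $\psi(\delta)=1$. The function $\psi$ is convex over $(-\infty,\delta]$. Thus, for $t<0$,

$$\psi(t)\ge\psi(0)+|t|\,\frac{\psi(0)-\psi(\delta)}{\delta}\ge\frac{|t|}{\tau}.\qquad\square$$

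**Theorem 2.1** *Let Assumption 2.1 hold, let $f$ have degree at most $d$, where $d\ge2$, and let $\ell$ be an affine underestimator of $f$ over $X$. Assume that*

$$\varepsilon_r:=12\Big(\frac{d\log(13Rr^2)}{r}\Big)^2\le1.\tag{4}$$

*Then there is a polynomial $c$, convex over $X$, such that $f-c$ is a sum of two squares of polynomials of degree at most $r$, and*

$$c\ge\ell-\varepsilon_r\max_X(f-\ell)\quad\text{over }X.$$

*Proof* If $f=\ell$, take $c=f$. Otherwise, after subtracting $\ell$ and scaling, we may assume that $\ell=0$ and $\max_Xf=1$. After an affine change of variables, the ellipsoid is the unit ball. Set

$$k=\lfloor r/d\rfloor,\qquad\delta=\big(\log(13Rr^2)/k\big)^2.$$

By (4) we have $r\ge d$, so that $k\ge r/(2d)$ and $\delta\le\varepsilon_r/3\le1/3$. Moreover, $\sinh(k\sqrt\delta)\ge6Rr^2$, and therefore

$$\tau\le\frac{\delta}{36R^2r^4}.\tag{5}$$

Let $w(\mathbf z)=\|\mathbf z\|^2/R^2$ and define

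$$v=f+\delta(2-w),\qquad c=\delta w-2\delta-\tau\psi(v).\tag{6}$$

Then $f-c=v+\tau\psi(v)$. By Lemma 2.1, this is a sum of two squares of polynomials of degree at most $kd\le r$.

Over $X$ we have $0\le w\le1$, hence $v\in[\delta,1+2\delta]$ and $0\le\psi(v)\le1$. It follows that $c\ge-3\delta\ge-\varepsilon_r$.

Finally, $\psi(v)$ has degree at most $2r$. Applying (3) twice gives $|\partial^2_{\mathbf u}\psi(v)|\le64r^4$ over $X$. By (5),

$$\partial_{\mathbf u}^2c\ge\frac{2\delta}{R^2}-64r^4\tau\ge0,$$

so $c$ is convex over $X$. □

For $\mathbf x\in int(X)$, let $s(\mathbf x)$ be the least $s>0$ such that $\mathbf x-(\mathbf z-\mathbf x)/s\in X$ for all $\mathbf z\in X$.

**Corollary 2.1** *Let Assumption 2.1 and (4) hold, and let $f$ be nonconstant of degree at most $d$, where $d\ge 2$. Then $err(H^r)\le\varepsilon_r$. Moreover, for $\mathbf x\in int(X)$,*

$$Conv_{f,X}(\mathbf x)-H^r(\mathbf x)\le(1+s(\mathbf x))\,\varepsilon_r\,(f_{\max}-f_{\min}).$$

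*Proof* For the first claim, take $\ell=f_{\min}$ in Theorem 2.1. For the second, let $\ell$ support $Conv_{f,X}$ at $\mathbf x$. We have $\ell(\mathbf x)\ge f_{\min}$ and $\ell(\mathbf x-(\mathbf z-\mathbf x)/s(\mathbf x))\le f_{\max}$ for $\mathbf z\in X$. These give $\ell(\mathbf z)\ge f_{\min}-s(\mathbf x)(f_{\max}-f_{\min})$, which bounds $\max_X(f-\ell)$ as required. □

**Remark 2.1** Theorem 2.1 is not an algorithm for bounding $f_{\min}$. Formula (6) is explicit, but the convexity of $c$ is deduced from the inequality $f\ge\ell$, and recognizing convex polynomials is NP-hard [22]. The theorem shows that the absence of any gain in [4, Proposition 3.1] is due to the way convexity is certified there.

### 2.2 Two cases where the dimension plays no role

If $X$ is an ellipsoid, then $R=1$ and (4) does not depend on $n$. A similar bound holds for box-constrained quadratic problems.

**Proposition 2.1** *If $X=[-1,1]^n$ and $f$ is quadratic, the conclusion of Theorem 2.1 holds with $\varepsilon_r=192\log^2(65r^2)/r^2$, provided that $\varepsilon_r\le1$.*

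*Proof* Again, let $\ell=0$ and $\max_Xf=1$. Let $\mathbf z^\top\mathbf A\mathbf z$, with $\mathbf A$ symmetric, be the quadratic part of $f$. It equals $\frac12(f(\mathbf z)+f(-\mathbf z))-f(\mathbf 0)$, so it lies in $[-1,1]$ over $X$. By polarization, $|\mathbf z^\top\mathbf A\mathbf z'|\le2$ over $X\times X$. Grothendieck's factorization theorem, whose constant is less than 2 (see [23]), gives probability vectors $\boldsymbol\lambda,\boldsymbol\lambda'$ such that

$$|\mathbf z^\top\mathbf A\mathbf z|\le4\Big(\sum_i\lambda_iz_i^2\Big)^{1/2}\Big(\sum_i\lambda'_iz_i^2\Big)^{1/2}\le u(\mathbf z):=2\sum_i(\lambda_i+\lambda_i')z_i^2\qquad\forall\,\mathbf z\in\mathbb R^n.$$

Thus $f+u$ and $u$ are convex. The pair $(f+u,u)$ maps $X$ into the parallelogram $V=\{(s,t):0\le s-t\le1,\ 0\le t\le4\}$, which contains a disc of radius $1/3$.

Choose $k,\delta,\tau$ as in the proof of Theorem 2.1 with $d=4$ and $R=5$, so that $\tau\le\delta/(900r^4)$. In the variables $(s,t)$, define

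$$w=\frac{s^2+t^2+s+t}{50},\qquad v=s-t+\delta(2-w),\qquad\tilde c=\delta w-2\delta-\tau\psi(v).$$

Over $V$ we have $0\le w\le1$, $0\le\psi(v)\le1$ and $\tilde c\ge-\varepsilon_r$. The degree of $\psi(v)$ is at most $r$. By (3), its first and second directional derivatives are bounded by $6r^2$ and $36r^4$.

The Hessian of $w$ is $\mathbf I/25$, and its partial derivatives are at least $1/50$ over $V$. Hence $\tilde c$ has a positive semidefinite Hessian and nonnegative partial derivatives over $V$. By the chain rule, $c=\tilde c(f+u,u)$ is convex over $X$. After the substitution, $v$ has degree at most 4 and $f-c=v+\tau\psi(v)$, so Lemma 2.1 concludes the proof. □

In particular, a lower bound on $R_{\rm cvx}$ which grows with $n$ cannot come from boxes.

## 3 Concave quadratic problems

We now construct a problem where $f^r$ has a large error. We also bound how far the corresponding dual solution violates Jensen's inequality, since this is what Sect. 4 requires.

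The degree of a function over $\{\pm1\}^K$ is that of its multilinear expansion, and $\chi_S$ is the product of the coordinates in $S$. We use the following result.

**Fact 3.1** ([11, 12]) *There are absolute constants $\Delta,K_0\in\mathbb N$ and $0<\theta\le1/16$ such that, for every $K\ge K_0$, there is a system of $M=\Delta K$ congruences*

$$\sum_{i\in S_k}x_i\equiv b_k\pmod2,\qquad S_k\subseteq\{1,\dots,K\},\quad|S_k|=3,\quad k=1,\dots,M,$$

*with the following properties. Every integer vector violates at least $M/4$ congruences. For some integer $D\ge\max\{12,16\theta K\}$, there is a linear functional $E_0$ on the functions of degree at most $2D$ over $\{\pm1\}^K$ such that $E_0(1)=1$, $E_0(u^2)\ge0$ whenever $\deg u\le D$, and $E_0(\chi_{S_k})=(-1)^{b_k}$ for all $k$.*

**Assumption 3.1** The integers $K,m,r$ satisfy $K\ge K_0$, $m\ge8$ and $1\le r\le\theta Km$.

### 3.1 The problem

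With the $k$th congruence we associate four pairs, each made of a linear form and a set of integers:

- the form $\sum_{i\in S_k}x_i$, with the set $b_k+2\mathbb Z$;
- the three forms $x_i$, $i\in S_k$, each with the set $\mathbb Z$.

We list all these pairs, with repetitions, as $(s_j,Z_j)$, $j=1,\dots,4M$. Set $W=11m^2$. Let $Y$ be the set of points $\mathbf y=(\mathbf x,\mathbf w)\in[0,m]^K\times\mathbb R^{4M}$ such that

$$(a+a')s_j(\mathbf x)-aa'\le w_j\le W\tag{7}$$

for all $j$ and all consecutive elements $a<a'$ of $Z_j\cap[-1,3m+1]$. This is a full-dimensional polytope of dimension $O(K)$, described by $O(Km)$ inequalities.

The left inequality in (7) reads $w_j-s_j^2\ge(s_j-a)(a'-s_j)$. For $s_j\in[0,3m]$,

$$\tfrac12\,dist(s_j,Z_j)\le\max_{a,a'}\,(s_j-a)(a'-s_j)\le1,\tag{8}$$

because the maximum is attained by a pair enclosing $s_j$, and $a'-a\in\{1,2\}$.

We define a biaffine function and a concave quadratic function by

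$$B(\mathbf y,\mathbf y')=\frac1{4M}\sum_j\Big[\frac{w_j+w_j'}2-s_j(\mathbf x)s_j(\mathbf x')\Big],\qquad p(\mathbf y)=B(\mathbf y,\mathbf y).$$

**Proposition 3.1** *It holds that $1/32\le B\le W$ over $Y\times Y$.*

*Proof* The upper bound follows from $w_j\le W$ and $s_j\ge0$. For the lower bound, take $\mathbf y\in Y$ and round $\mathbf x$ to a nearest integer vector. For each congruence violated by the rounded vector, the four associated numbers $dist(s_j(\mathbf x),Z_j)$ sum to at least 1, by the triangle inequality. By (8),

$$p(\mathbf y)\ge\frac1{4M}\cdot\frac12\cdot\frac M4=\frac1{32}.$$

We conclude with the identity

$$B(\mathbf y,\mathbf y')=\frac{p(\mathbf y)+p(\mathbf y')}2+\frac1{8M}\sum_j\big(s_j(\mathbf x)-s_j(\mathbf x')\big)^2.\qquad\square$$

### 3.2 A dual solution

**Proposition 3.2** *Under Assumption 3.1, there are a linear functional $\Lambda$ on the polynomials of degree at most $2r$, and a finitely supported probability measure $\mu$ over $Y$ with mean $\bar{\mathbf y}$, such that:*

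*(i) $\Lambda(p)=0$, and $\Lambda(\ell)=\ell(\bar{\mathbf y})$ for every affine function $\ell$;*

*(ii) $\Lambda$ is nonnegative over $\mathcal Q_r(Y)$;*

*(iii) with $\Gamma=2m^23^K$, every polynomial $c$ of degree at most $2r$ which is convex over $Y$ satisfies*

$$\Lambda(c)\ge c(\bar{\mathbf y})-\Gamma\Big(\int c\,d\mu-c(\bar{\mathbf y})\Big).\tag{9}$$

*Proof* We replace each variable by the parity of $m$ bits, a standard device in proof complexity. For $\boldsymbol\sigma\in\{\pm1\}^{K\times m}$, let

$$x_i(\boldsymbol\sigma)=\sum_{l=1}^m\frac{1-\sigma_{il}}2,\qquad\pi_i(\boldsymbol\sigma)=\prod_{l=1}^m\sigma_{il}=(-1)^{x_i(\boldsymbol\sigma)},\qquad w_j(\boldsymbol\sigma)=s_j(\mathbf x(\boldsymbol\sigma))^2.$$

The coordinates of $\mathbf y(\boldsymbol\sigma)=(\mathbf x(\boldsymbol\sigma),\mathbf w(\boldsymbol\sigma))$ have degree at most 2 in $\boldsymbol\sigma$. The point $\mathbf y(\boldsymbol\sigma)$ need not belong to $Y$. With $\boldsymbol\sigma$ uniformly distributed, define

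$$\rho(\boldsymbol\sigma)=\sum_{|S|\le2D}E_0(\chi_S)\,\chi_S(\boldsymbol\pi(\boldsymbol\sigma)),\qquad E_1(F)=\mathbb E[\rho(\boldsymbol\sigma)F(\boldsymbol\sigma)],\qquad\Lambda(P)=E_1(P\circ\mathbf y).$$

Splitting $S$ into two sets of size at most $D$ and applying the Cauchy–Schwarz inequality gives $|E_0(\chi_S)|\le1$. Hence $|\rho|\le2^K$. For a set $A$ of bit positions, orthogonality of the monomials gives

$$E_1(\chi_A)=\begin{cases}E_0(\chi_S)&\text{if }A=S\times\{1,\dots,m\}\text{ with }|S|\le2D,\\0&\text{otherwise.}\end{cases}\tag{10}$$

*Property (i).* We have $p(\mathbf y(\boldsymbol\sigma))=0$ for all $\boldsymbol\sigma$, so $\Lambda(p)=0$. Since $m>2$, (10) shows that $E_1$ agrees with $\mathbb E$ on functions of degree at most 2. Thus (i) holds with $\bar{\mathbf y}=\mathbb E\,\mathbf y(\boldsymbol\sigma)$.

*Property (ii).* We first show that

$$E_1(F^2)\ge0\quad\text{whenever }\deg F\le Dm/2.\tag{11}$$

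Call two sets of at most $Dm/2$ positions equivalent if their symmetric difference is a union of rows. Fix a representative $A_0$ in each class. For $A$ in that class, write $A\triangle A_0=S_A\times\{1,\dots,m\}$, so that $|S_A|\le D$. If $F=\sum_AF_A\chi_A$, then (10) gives

$$E_1(F^2)=\sum_{\text{classes }\mathcal K}E_0\Big(\Big(\sum_{A\in\mathcal K}F_A\chi_{S_A}\Big)^2\Big)\ge0.$$

Now let $g$ be the constant 1 or one of the affine functions defining $Y$, and let $\deg(gu^2)\le2r$. Put $G=g\circ\mathbf y$ and $U=u\circ\mathbf y$. The function $G$ is nonnegative, except possibly when $g$ is a left inequality in (7) with $Z_j=b_k+2\mathbb Z$. In that case $G=(s_j-a)(s_j-a')$, which is nonnegative whenever the $k$th congruence holds. We then let

$$J=\tfrac12\big(1+(-1)^{b_k}\chi_{S_k}(\boldsymbol\pi)\big)$$

be the indicator of that congruence. In all other cases we let $J=1$.

In every case, $GJ$ is a nonnegative function of at most $3m$ bits, so $GJ=F^2$ with $\deg F\le3m$. Moreover, $E_1((1-J)^2)=E_1(1-J)=0$. Assumption 3.1 gives $4r+3m\le Dm/2$, so the functions $1-J$, $GU^2$ and $FU$ have degree at most $Dm/2$. By (11) and the Cauchy–Schwarz inequality, $E_1((1-J)GU^2)=0$. Therefore

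$$\Lambda(gu^2)=E_1(JGU^2)=E_1((FU)^2)\ge0.$$

*Property (iii).* Let $\mathbf e=(\mathbf 0,\mathbf 1)$ be the direction which increases every $w_j$ by one. By (8),

$$\mathbf y(\boldsymbol\sigma)+t\mathbf e\in Y\qquad\text{for }1\le t\le1+m^2.$$

Also, $\bar w_j-s_j(\bar{\mathbf x})^2$ is the variance of $s_j(\mathbf x(\boldsymbol\sigma))$, which is at least $m/4\ge2$. So $\bar{\mathbf y}-\mathbf e\in Y$.

Let $t_0,\dots,t_{2r}$ be the extremal points of $T_{2r}$, mapped affinely from $[-1,1]$ to $[1,1+m^2]$. Lagrange interpolation gives weights $\lambda_i$ such that $q(0)=\sum_i\lambda_iq(t_i)$ for all univariate polynomials $q$ of degree at most $2r$. Their signs alternate, so applying this identity to the shifted Chebyshev polynomial gives

$$\sum_i|\lambda_i|=T_{2r}(1+2/m^2)\le T_{2r}(\cosh(2/m))\le e^{4r/m}\le e^{K/4}.$$

Let $t$ be a random variable, independent of $\boldsymbol\sigma$, equal to $t_i$ with probability proportional to $|\lambda_i|$. Let $\nu=1/(1+\mathbb E\,t)$, so that $\nu\ge1/(2m^2)$. Define $\mu$ as the law of a point equal to $\mathbf y(\boldsymbol\sigma)+t\mathbf e$ with probability $\nu$, and to $\bar{\mathbf y}-\mathbf e$ otherwise. It is supported in $Y$ and has mean $\bar{\mathbf y}$.

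By (i), inequality (9) is unaffected by adding an affine function to $c$. Subtracting the tangent at $\bar{\mathbf y}$, we may assume that $c(\bar{\mathbf y})=0$ and $c\ge0$ over $Y$. Then

$$|\Lambda(c)|\le2^K\,\mathbb E\,|c(\mathbf y(\boldsymbol\sigma))|\le2^Ke^{K/4}\,\mathbb E\,c(\mathbf y(\boldsymbol\sigma)+t\mathbf e)\le\frac{3^K}{\nu}\int c\,d\mu\le\Gamma\int c\,d\mu.\qquad\square$$

**Corollary 3.1** *There is an absolute constant $\kappa_1>0$ such that, for all sufficiently large $n$ and all $r\ge1$, some concave quadratic function over an $n$-dimensional polytope has*

$$err(f^r)\ge\kappa_1\min\{1,(n/r)^2\}.$$

*Proof* Take $K=\lfloor n/(1+4\Delta)\rfloor$, $m=\max\{8,\lceil r/(\theta K)\rceil\}$ and $f=p$. If $\ell$ is affine and $p-\ell\in\mathcal Q_r(Y)$, then $\ell(\bar{\mathbf y})=\Lambda(\ell)\le\Lambda(p)=0$. By Proposition 3.1, $err(f^r)\ge1/(32W)=1/(352m^2)$.

To reach dimension exactly $n$, take the product of $Y$ with a box centered at the origin, and extend $\Lambda$ by setting the new variables to zero. □

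## 4 Bilinear problems over polytopes

Inequality (9) does not yet bound $H^r$, because the term multiplied by $\Gamma$ can be large. We will place affine copies of $Y$ along a martingale with $N$ steps. The total increase of a convex function is shared among the steps, so averaging (9) over them replaces $\Gamma$ by $\Gamma/N$.

For this to be useful, a single quadratic function must keep the bounds of Proposition 3.1 and nearly agree with $p$ on most of the copies. It must therefore recognize the current step of the martingale, in a dimension which is only polynomial in $N$. We obtain such a function from a communication protocol.

**Theorem 4.1** *There are absolute constants $\kappa_2>0$ and $0<\kappa\le1/2$ with the following property. For all sufficiently large $n$ and all $1\le r\le n^\kappa$, there are an $n$-dimensional polytope $X$ with at most $3n$ facets, a nonconstant quadratic function $f$, and a point $\bar{\mathbf x}\in X$ such that*

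$$f_{\min}-H^r(\bar{\mathbf x})\ge\kappa_2\min\Big\{1,\Big(\frac{\log n}r\Big)^2\Big\}(f_{\max}-f_{\min}).$$

*This holds for every description of $X$ by linear inequalities. Moreover, $X$ is a product of two polytopes, and $f$ is affine over each factor when the other is fixed.*

Since $Conv_{f,X}\ge f_{\min}$, the same lower bound holds for $Conv_{f,X}(\bar{\mathbf x})-H^r(\bar{\mathbf x})$.

We keep Assumption 3.1 and the objects $Y,B,p,\Lambda,\mu,\bar{\mathbf y},\Gamma$ of Sect. 3. We set

$$\eta=\frac1{192W},\qquad N=\lceil\Gamma/\eta\rceil,\qquad q=\lceil\log_2(1/\eta)\rceil.$$

### 4.1 The protocol

A deterministic protocol is a binary tree with labeled leaves, whose inner nodes are each owned by one of two players. Each player holds a string. Starting from the root, the owner of the current node selects a child as a function of that node and of their own string. The output is the label of the leaf reached. A public-coin protocol is a probability distribution over deterministic ones.

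**Fact 4.1** ([16, 17]) *For every $k\ge1$ and $0<\eta\le1/2$, there is a public-coin protocol of depth $O(\log(k/\eta))$ which, on any two distinct $k$-bit strings, outputs the first position where they differ with probability at least $1-\eta$.*

We apply this to strings $\mathbf a=(a_1,\dots,a_N)$ made of $N$ blocks of $q$ bits, and label each leaf by the block which contains its output position. Consider the following experiment:

- choose $t$ uniformly in $\{1,\dots,N\}$;
- choose $\mathbf a$ uniformly;
- obtain $\mathbf a'$ from $\mathbf a$ by keeping the first $t-1$ blocks and resampling the others independently.

With probability $1-2^{-q}\ge1-\eta$, the first block where $\mathbf a$ and $\mathbf a'$ differ is block $t$. Fixing the coins suitably, we obtain a deterministic protocol of depth $O(\log(Nq/\eta))$, with leaf labels $lab(v)\in\{1,\dots,N\}$, such that

$$\Pr[\text{the output on }(\mathbf a,\mathbf a')\text{ is not }t]\le2\eta.\tag{12}$$

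### 4.2 The problem

We introduce variables $\alpha_v,\beta_v\ge0$ for each node $v$, with $\alpha_{\rm root}=\beta_{\rm root}=1$. At an inner node $v$ with children $v',v''$ we impose the sequence-form constraints [18]:

$$\begin{array}{lll}\alpha_{v'}+\alpha_{v''}=\alpha_v,&\beta_{v'}=\beta_{v''}=\beta_v&\text{if the first player owns }v,\\[2pt] \alpha_{v'}=\alpha_{v''}=\alpha_v,&\beta_{v'}+\beta_{v''}=\beta_v&\text{if the second player owns }v.\end{array}\tag{13}$$

In both cases $\alpha_v\beta_v=\alpha_{v'}\beta_{v'}+\alpha_{v''}\beta_{v''}$. Hence

$$\sum_{v\text{ leaf}}\alpha_v\beta_v=1.\tag{14}$$

For each leaf $v$ we add vector variables $\boldsymbol\xi_v\in\alpha_vY$ and $\boldsymbol\zeta_v\in\beta_vY$. Since $Y$ is a polytope, these conditions are linear: they are the homogenized inequalities of $Y$.

Let $X$ be the resulting polytope, regarded as a subset of its affine hull. It is the product of a polytope in $(\boldsymbol\alpha,\boldsymbol\xi)$ and one in $(\boldsymbol\beta,\boldsymbol\zeta)$. The tree has $(Nq/\eta)^{O(1)}$ nodes, each contributing $O(Km)$ variables and inequalities. So there is an absolute constant $C_1\ge1$ such that

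$$\text{the dimension and the number of facets of }X\text{ are at most }(3^Km)^{C_1}.\tag{15}$$

Let $\hat B$ be the bilinear form which homogenizes $B$, so that $\hat B(\alpha,\alpha\mathbf y;\beta,\beta\mathbf y')=\alpha\beta B(\mathbf y,\mathbf y')$. The objective function is

$$f=\sum_{v\text{ leaf}}\hat B(\alpha_v,\boldsymbol\xi_v;\beta_v,\boldsymbol\zeta_v).$$

By (14) and Proposition 3.1,

$$1/32\le f\le W\quad\text{over }X.\tag{16}$$

### 4.3 A dual solution satisfying Jensen's inequality

**Proposition 4.1** *Under Assumption 3.1, there are a point $\bar{\mathbf x}\in X$ and a linear functional $L$ on the polynomials of degree at most $2r$ such that:*

*(i) $L$ is nonnegative over $\mathcal Q_r(X)$, for every description of $X$ by linear inequalities;*

*(ii) $L(c)\ge c(\bar{\mathbf x})$ for every polynomial $c$ of degree at most $2r$ which is convex over $X$;*

*(iii) $L(f)\le1/64$.*

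*Proof* Let $\boldsymbol\omega=(\boldsymbol\alpha,\boldsymbol\beta)$ be feasible node variables, and let $\mathbf y_1,\dots,\mathbf y_N$ be points in the space of $Y$. Denote by $\mathbf z(\boldsymbol\omega;\mathbf y_1,\dots,\mathbf y_N)$ the point with node variables $\boldsymbol\omega$ and leaf variables

$$\boldsymbol\xi_v=\alpha_v\,\mathbf y_{lab(v)},\qquad\boldsymbol\zeta_v=\beta_v\,\mathbf y_{lab(v)}.$$

This point is affine in $\boldsymbol\omega$, and affine in each $\mathbf y_t$, when the other arguments are fixed. It belongs to $X$ when all $\mathbf y_t$ belong to $Y$. We have the polynomial identity

$$f(\mathbf z(\boldsymbol\omega;\mathbf y_1,\dots,\mathbf y_N))=\sum_{v\text{ leaf}}\alpha_v\beta_v\,p(\mathbf y_{lab(v)}).\tag{17}$$

For a string $\mathbf a$, set $\alpha_v(\mathbf a)=1$ if the first player, holding $\mathbf a$, follows the path from the root to $v$ at every node of that player preceding $v$. Otherwise set $\alpha_v(\mathbf a)=0$. Define $\beta_v(\mathbf a)$ in the same way for the second player. These values satisfy (13). For a leaf $v$, the product $\alpha_v(\mathbf a)\beta_v(\mathbf a')$ equals 1 exactly when the protocol on $(\mathbf a,\mathbf a')$ ends at $v$.

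Now let $\mathbf a$ be uniform and let $\mathbf y_1,\dots,\mathbf y_N$ have law $\mu$, all independent. Define

$$\begin{aligned}\boldsymbol\omega_t&=\mathbb E\,[(\boldsymbol\alpha(\mathbf a),\boldsymbol\beta(\mathbf a))\mid a_1,\dots,a_t],&&t=0,\dots,N,\\ \mathbf z_t&=\mathbf z(\boldsymbol\omega_t;\mathbf y_1,\dots,\mathbf y_t,\bar{\mathbf y},\dots,\bar{\mathbf y}),&&t=0,\dots,N,\\ A_t(\mathbf y)&=\mathbf z(\boldsymbol\omega_{t-1};\mathbf y_1,\dots,\mathbf y_{t-1},\mathbf y,\bar{\mathbf y},\dots,\bar{\mathbf y}),&&t=1,\dots,N.\end{aligned}$$

Each $A_t$ is a random affine map, independent of $\mathbf y_t$, which sends $Y$ into $X$. The point $\bar{\mathbf x}=\mathbf z_0$ is not random. We set

$$L(P)=\eta\,\mathbb E\,P(\mathbf z_N)+\frac{1-\eta}N\sum_{t=1}^N\mathbb E\,\Lambda(P\circ A_t).\tag{18}$$

*Property (i).* If $g$ is affine and nonnegative over $X$, then $g\circ A_t$ is affine and nonnegative over $Y$. By Farkas' lemma, it is a nonnegative combination of 1 and of the functions defining $Y$. Thus $P\in\mathcal Q_r(X)$ implies $P\circ A_t\in\mathcal Q_r(Y)$. By Proposition 3.2(ii), and since $\mathbf z_N\in X$, every term in (18) is nonnegative.

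*Property (ii).* Let $e_t=\mathbb E\,c(\mathbf z_t)$. The average of $A_t(\mathbf y_t)$ over $\mathbf y_t$ is $A_t(\bar{\mathbf y})=\mathbf z_{t-1}$. The average of $\mathbf z_t$ over $a_t$ is $A_t(\mathbf y_t)$. Hence, by convexity,

$$e_{t-1}\le\mathbb E\,c(A_t(\mathbf y_t))\le e_t.$$

The polynomial $c\circ A_t$ is convex over $Y$. Applying (9) to it and taking expectations, we get

$$\mathbb E\,\Lambda(c\circ A_t)\ge e_{t-1}-\Gamma(e_t-e_{t-1})\ge e_0-\Gamma(e_t-e_{t-1}).$$

The differences telescope in (18). Since $\Gamma/N\le\eta$ and $e_N\ge e_0$,

$$L(c)\ge e_0+\Big(\eta-\frac{(1-\eta)\Gamma}N\Big)(e_N-e_0)\ge e_0=c(\bar{\mathbf x}).$$

*Property (iii).* Write $\boldsymbol\omega_{t-1}=(\boldsymbol\alpha,\boldsymbol\beta)$ and expand $f\circ A_t$ by (17). A leaf with label $t$ contributes $\alpha_v\beta_v\Lambda(p)=0$ to $\Lambda(f\circ A_t)$. Any other leaf contributes a constant which is at most $\alpha_v\beta_vW$. Therefore

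$$\Lambda(f\circ A_t)\le W\sum_{v\text{ leaf}:\ lab(v)\ne t}\alpha_v\beta_v.$$

In the experiment of Sect. 4.1, the two strings are conditionally independent given $t$ and $a_1,\dots,a_{t-1}$. So $\alpha_v\beta_v$ is the conditional probability of reaching the leaf $v$. By (12) and (16),

$$L(f)\le\eta W+2\eta W=\frac1{64}.\qquad\square$$

*Proof of Theorem 4.1* If $c$ is feasible in (2), Proposition 4.1 gives

$$c(\bar{\mathbf x})\le L(c)=L(f)-L(f-c)\le\frac1{64}.$$

Thus $H^r(\bar{\mathbf x})\le1/64$. In particular $f$ is not constant, since otherwise $H^r=f\ge1/32$. By (16),

$$\frac{f_{\min}-H^r(\bar{\mathbf x})}{f_{\max}-f_{\min}}\ge\frac1{64W}=\frac1{704m^2}.\tag{19}$$

It remains to choose the parameters. With $C_1$ as in (15), let

$$\kappa=\frac1{2C_1},\qquad K=\lfloor\kappa\log_3n\rfloor,\qquad m=\max\Big\{8,\Big\lceil\frac r{\theta K}\Big\rceil\Big\}.$$

For large $n$ and $r\le n^\kappa$, Assumption 3.1 holds, $3^K\le n^\kappa$, and $m\le\max\{8,r\}\le n^\kappa$. By (15), the dimension and the number of facets of $X$ are at most $n$. Taking the product with a box, as in Corollary 3.1, gives dimension $n$ and at most $3n$ facets. Finally, $m=O(\max\{1,r/\log n\})$, so (19) is the required bound. □

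*Proof of Theorem 1.1* Take $\kappa$ from Theorem 4.1 and $\varepsilon_0=\frac12\min\{1,\kappa_1,\kappa_2\}$. Let $n$ be large and $n^{-\kappa}\le\varepsilon\le\varepsilon_0$.

For the upper bound, let $r=\lceil28\log n/\sqrt\varepsilon\rceil$. Then $r\le n$, and with $d=2$ and $R=n$ we have $\varepsilon_r\le768(\log n/r)^2\le\varepsilon$. Corollary 2.1 gives $R_{\rm cvx}(n,\varepsilon)\le r$.

Every $r<\sqrt{\kappa_2/\varepsilon}\,\log n$ is at most $n^\kappa$, so Theorem 4.1 gives an instance with $err(H^r)>\varepsilon$. Similarly, for every $r<\sqrt{\kappa_1/\varepsilon}\,n$, Corollary 3.1 gives an instance with $err(f^r)>\varepsilon$. □

## 5 Conclusions and future work

We have determined, up to constant factors, the worst-case order required by the largest enlargement allowed in [4], for quadratic functions over polytopes and accuracies $n^{-\kappa}\le\varepsilon\le\varepsilon_0$. Affine and sos-convex underestimators need order $\Omega(n/\sqrt\varepsilon)$. With all functions convex over the region, order $\Theta(\log n/\sqrt\varepsilon)$ is necessary and sufficient. For polynomials over ellipsoids and for quadratic functions over boxes, the dependence on $n$ disappears.

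Our lower bound concerns certificates in $\mathcal Q_r(X)$ and orders $r\le n^\kappa$. It remains to understand larger orders, certificates involving products of constraints, and the ratios of polynomials also treated in [4]. Another question is whether polynomials of a fixed degree greater than two admit a dimension-free bound over boxes. Finally, it would be useful to identify structured problems where some of the gain in Theorem 2.1 is achieved by a class of underestimators over which one can optimize efficiently.

## References

1. Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. J. Glob. Optim. **4**, 135–170 (1994)
2. Laraki, R., Lasserre, J.B.: Computing uniform convex approximations for convex envelopes and convex hulls. J. Convex Anal. **15**(3), 635–654 (2008)
3. Lasserre, J.B., Thanh, T.P.: Convex underestimators of polynomials. J. Glob. Optim. **56**, 1–25 (2013)
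4. Locatelli, M.: A new technique to derive tight convex underestimators (sometimes envelopes). Comput. Optim. Appl. **87**, 475–499 (2024)
5. Lasserre, J.B.: Convexity in semialgebraic geometry and polynomial optimization. SIAM J. Optim. **19**, 1995–2014 (2009)
6. Đurašinović, S., Lasserre, J.B.: Finite convergence of the Moment-SOS hierarchy under hidden convexity. arXiv:2603.00284 (2026)
7. Blekherman, G.: Convex forms that are not sums of squares. arXiv:0910.0656 (2009)
8. de Klerk, E., Laurent, M.: On the Lasserre hierarchy of semidefinite programming relaxations of convex polynomial optimization problems. SIAM J. Optim. **21**(3), 824–832 (2011)
9. Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
10. Zhao, Y., Gan, T.: Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976 (2026)
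11. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
12. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proceedings of FOCS 2008, pp. 593–602 (2008)
13. Stengle, G.: Complexity estimates for the Schmüdgen Positivstellensatz. J. Complex. **12**, 167–174 (1996)
14. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC 2015, pp. 567–576 (2015)
15. Kalton, N., Konyagin, S.V., Veselý, L.: Delta-semidefinite and delta-convex quadratic forms in Banach spaces. Positivity **12**, 221–240 (2008)
16. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. **23**(5), 1001–1018 (1994)
17. Barak, B., Braverman, M., Chen, X., Rao, A.: How to compress interactive communication. SIAM J. Comput. **42**(3), 1327–1363 (2013)
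18. von Stengel, B.: Efficient computation of behavior strategies. Games Econ. Behav. **14**, 220–246 (1996)
19. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
20. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday, pp. 187–204. Interscience, New York (1948)
21. Wilhelmsen, D.R.: A Markov inequality in several dimensions. J. Approx. Theory **11**, 216–220 (1974)
22. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. **137**, 453–476 (2013)
23. Pisier, G.: Grothendieck's theorem, past and present. Bull. Am. Math. Soc. **49**, 237–323 (2012)
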